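\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\triangle_\psi}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{A Short Analysis of Online Learning with\\ Local Permutations and Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir and Szlak (2017) showed that if feedback is delayed by $\tau$ rounds, a
learner who may move each loss by up to $M\geq\tau$ positions can attain regret
$O(\sqrt{T}(1+\sqrt{\tau^2/M}))$. We give a short, self-contained proof of their
theorem, for the same algorithm, all step sizes and any strongly convex mirror
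map. After an exchange of two unseen losses, each round is paid for by a single
mirror descent step, and the theorem follows by summing one inequality. The proof
avoids an invalid step of the original argument, and corrects a numerical factor
in the bound for tuned step sizes. We also show that if the algorithm may be
changed, the exchange alone yields the same rate from any algorithm with
$O(\sqrt{T})$ regret under immediate feedback.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An online learner often has to make new predictions before seeing how her
previous ones turned out. The price of such a delay depends on how the losses are
generated. For $T$ adversarial convex losses and a delay of $\tau$ rounds, the
optimal regret is of order $\sqrt{\tau T}$ \citep{WO02,LSZ09,QK15}, whereas for
i.i.d.\ losses the delay can be confined to a lower-order term \citep{AD11}.

\citet{SS17} connected these two regimes through the setting of Online Learning
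with Local Permutations, in which the learner may move each loss by at most $M$
positions before the game begins. Their algorithm, Delayed Permuted Mirror
Descent, shuffles blocks of $M$ losses, and uses one predictor for the first
$\tau$ rounds of each block and another for the rest. Their main theorem bounds
its expected regret by $O(\sqrt{T}(1+\sqrt{\tau^2/M}))$.

Their proof, the only one we know of, introduces a best-in-hindsight comparator
for each predictor and derives a mirror descent bound for each. It then converts
these bounds into regret bounds, by re-indexing in one case, and by computing
conditional expectations of gradients in the other. The movement of the iterates
is estimated separately for the Euclidean and the entropic mirror maps. Other
work covers parts of the problem. For adversarial losses, delayed regret can be
written as undelayed regret plus a drift term \citep{JGS16,RAR26}, or analyzed
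through optimism \citep{F21}, but these analyses make no use of a shuffle. For
prediction with experts in a fully random order ($M=T$), \citet{B25} use
concentration inequalities to recover the stochastic rate up to logarithmic
factors.

In this paper, we prove the theorem by treating all rounds and both predictors
with one inequality, against one comparator. No auxiliary comparators,
conditional distributions, Bregman projections or geometry-specific estimates are
needed. Dropping the auxiliary comparators also closes a gap in the original
argument, where one of them depends on the permutation but is treated as fixed
inside an expectation. In addition, we show that a small change to the algorithm
gives the same rate with a proof that involves no geometry at all.

The algorithm is due to \citet{SS17}, and so is the insight that one predictor
relies on moving slowly and the other on the symmetry of the shuffle. Our two
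lemmas are standard, and we include their proofs. The first is the one-step
analysis of mirror descent \citep{CT93,BT03}. The second is the exchange argument
familiar from algorithmic stability \citep{BE02}, which \citet{SKM21} apply to
random-order losses. We pay for a stale gradient by a drift term, as in
\citet{LSZ09} and \citet{JGS16}, and the modified algorithm uses the interleaved
copies of \citet{WO02}. Our contribution is the short route from these tools to
the theorem.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:alg} recalls the
algorithm, states the results and explains the argument, and
Section~\ref{sec:disc} concludes. Complete proofs appear in
Appendix~\ref{app:proofs}.

\section{Setting and Notation}
\label{sec:setting}

\textbf{Convex Online Learning.} An oblivious adversary fixes convex losses
$h_1,\ldots,h_T$ on a convex set $\W$. We write $\nabla h_t(w)$ for a fixed choice
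of subgradient at $w$, and call it a gradient. We work with a norm $\|\cdot\|$ and
its dual $\|\cdot\|_*$, and fix a minimizer $w^*$ of $\sum_t h_t$ over $\W$. In
particular, $w^*$ is not random.

\textbf{Learning with Local Permutations.} Without seeing the losses, the learner
draws a permutation $\sigma$ with $|\sigma(t)-t|\leq M$ for all $t$. In round $t$
she predicts $w_t\in\W$ and pays $f_t(w_t)$, where $f_t=h_{\sigma^{-1}(t)}$. Her
expected regret is
\[
R(T)=\sum_{t=1}^T \E\big[\bar f_t(w_t)\big],
\qquad\text{where}\qquad \bar f_t(w)=f_t(w)-f_t(w^*).
\]

\textbf{Learning with Delayed Feedback.} The function $f_t$ is revealed in round
$t+\tau$, after the prediction of that round has been made. We assume
$1\leq\tau\leq M\leq T$ throughout.

\section{Algorithm and Analysis}
\label{sec:alg}

We first recall the mirror descent step. A differentiable mirror map $\psi$ has
Bregman divergence $\D(u,x)=\psi(u)-\psi(x)-\inner{\nabla\psi(x),u-x}$, and it is
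$1$-strongly convex if $\D(u,x)\geq\frac12\|u-x\|^2$ on $\W$. The step from $x$
with gradient $g$ and step size $\eta$ is
\[
\Step_\eta(x,g)=\underset{w\in\W}{\mathrm{argmin}}\;
\big\{\eta\inner{g,w}+\D(w,x)\big\},
\]
which we assume, as usual, to be well defined. This is the same as taking $y$
with $\nabla\psi(y)=\nabla\psi(x)-\eta g$ and minimizing $\D(w,y)$ over $w\in\W$,
since the two objectives differ by a constant.

\subsection{The Delayed Permuted Mirror Descent Algorithm}
\label{subsec:md}

Split the rounds into consecutive blocks of length $M$, the last one possibly
shorter. Call a round \emph{early} if it is among the first $\tau$ rounds of its
block, and \emph{late} otherwise. Let $n_f$ and $n_s$ be the numbers of early and
late rounds. The analysis of \citet{SS17} takes $T$ to be a multiple of $M$, in
which case
\begin{equation}\label{eq:counts}
n_f=\frac{T\tau}{M},\qquad n_s=\frac{T(M-\tau)}{M}.
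\end{equation}
In general, $n_f\leq\tau\lceil T/M\rceil\leq 2T\tau/M$ and $n_s\leq T$.

Algorithm~\ref{alg:DPMD} is their algorithm, indexed by rounds and started at an
arbitrary $w_0\in\W$ (they take $w_0=0$). We omit their steps with a zero gradient
in the first block, which have no effect. Since $M\geq\tau$, each loss is
available by the time it is used.

\begin{algorithm}[h]
\caption{Delayed Permuted Mirror Descent \citep{SS17}}
\label{alg:DPMD}
\begin{algorithmic}
\STATE Shuffle the losses of each block, uniformly and independently. Set $w^f=w^s=w_0$.
\FOR{$t=1,\ldots,T$}
  \IF{$t$ is early}
    \STATE Predict $w_t=w^f$. If $t>M$, set
    $w^f\leftarrow\Step_{\eta_f}\big(w^f,\nabla f_{t-M}(w_{t-M})\big)$.
  \ELSE
    \STATE Predict $w_t=w^s$. Set
    $w^s\leftarrow\Step_{\eta_s}\big(w^s,\nabla f_{t-\tau}(w_t)\big)$.
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
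\label{subsec:analysis}

Following \citet{SS17}, let $\Psi$ be any upper bound on the distance moved in one
step with step size $\eta_f$ and a gradient of dual norm at most $G$.

\begin{theorem}\label{thm:main}
Suppose that $\psi$ is $1$-strongly convex with respect to $\|\cdot\|$, that
$\D(w,v)\leq B^2$ for all $w,v\in\W$, and that $\|\nabla h_t(w)\|_*\leq G$ for all
$t$ and all $w\in\W$. Then for all $\eta_f,\eta_s>0$, Algorithm~\ref{alg:DPMD}
satisfies
\begin{equation}\label{eq:main}
R(T)\;\leq\;\frac{B^2}{\eta_f}+\eta_f n_f\frac{G^2}{2}+n_f\tau G\Psi
+\frac{B^2}{\eta_s}+\eta_s n_s\frac{G^2}{2}.
\end{equation}
One can always take $\Psi=\eta_f G$. Whenever $\Psi\leq c\,\eta_f G$ for a constant
$c$, the step sizes $\eta_f=\frac{B}{G\sqrt{n_f(1/2+c\tau)}}$ and
$\eta_s=\frac{B\sqrt2}{G\sqrt{n_s}}$ give
\begin{equation}\label{eq:tuned}
R(T)\;\leq\;2BG\sqrt{n_f\Big(\frac12+c\tau\Big)}+BG\sqrt{2n_s}
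\;=\;O\bigg(\sqrt{T}\Big(\sqrt{\tau^2/M}+1\Big)\bigg).
\end{equation}
If $n_s=0$, then $w^s$ is never used and its terms are omitted.
\end{theorem}

With the values in \eqref{eq:counts}, the bound \eqref{eq:main} and the step sizes
are exactly those of Theorem~1 in \citet{SS17}. Their version of \eqref{eq:tuned}
has the leading factor $c$ in place of $2$. That version follows from
\eqref{eq:tuned} when $c\geq2$, but it is false for $c=1$
(Appendix~\ref{app:examples}). They verify the condition $\Psi\leq c\,\eta_fG$ for
two mirror maps, whereas here it holds for all of them with $c=1$.

The idea of the proof is that the algorithm computes one gradient at each
prediction $w_t$, and we charge round $t$ to the step that uses this gradient. In
an early round the gradient belongs to the right loss, but is used up to $\tau$
steps later, at a cost of at most $\tau G\Psi$. In a late round it is used at once,
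but belongs to $f_{t-\tau}$ rather than $f_t$. This costs nothing in expectation,
because exchanging these two losses changes neither $w_t$, nor $w^*$, nor the
distribution of the shuffle. Each step is charged once, so the charges telescope.
The details are in Appendix~\ref{app:analysis}.

\subsection{Handling Arbitrary Base Algorithms}
\label{subsec:blackbox}

The term involving $\Psi$ arises because all early rounds share a predictor. If
one is after the rate rather than this particular algorithm, it can be avoided.
Let $A$ be a deterministic algorithm for immediate feedback which, given $n$, has
regret at most $\rho(n)$ on any sequence of at most $n$ losses. Shuffle the blocks
as before, and run $\tau+1$ copies of $A$. For $p=1,\ldots,\tau$, copy $p$ predicts
in the $p$-th round of every block, and is given the loss of that round when it
arrives. The last copy predicts in every late round $t$, and is then given
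$f_{t-\tau}$.

\begin{theorem}\label{thm:blackbox}
If $M>\tau$, this algorithm satisfies
$R(T)\leq\tau\,\rho(\lceil T/M\rceil)+\rho(T)$.
\end{theorem}

For $\rho(n)=O(\sqrt n)$, the bound is again $O(\sqrt{T}(\sqrt{\tau^2/M}+1))$. The
proof, in Appendix~\ref{app:blackbox}, uses only the exchange, and does not even
require the losses to be convex. The price is that we maintain $\tau+1$ predictors
instead of two.

\section{Discussion}
\label{sec:disc}

We showed that the regret bound of Delayed Permuted Mirror Descent follows from
one exchange of losses and the standard estimate for a single step. The proof uses
less than the theorem assumes. The diameter enters only through
$\D(w^*,w_0)\leq B^2$, and $\psi$ is differentiated only at the iterates. Hence
multiplicative weights over $d$ experts, started at the uniform distribution, is
covered with $B^2=\log d$, although the entropic Bregman diameter of the simplex is
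infinite. Likewise, the random order only has to be invariant under exchanging two
positions that lie $\tau$ apart in the same block. We have not addressed the
question, raised by \citet{SS17}, of the best possible dependence on $M$ over all
algorithms.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Analysis of Algorithm~\ref{alg:DPMD}}
\label{app:analysis}

\begin{lemma}[One step]\label{lem:step}
Let $x,u\in\W$, $\|g\|_*\leq G$ and $x^+=\Step_\eta(x,g)$. Then
\[
\inner{g,x-u}\leq\frac{\D(u,x)-\D(u,x^+)}{\eta}+\frac{\eta G^2}{2}
\qquad\text{and}\qquad \|x^+-x\|\leq\eta G.
\]
\end{lemma}

\begin{proof}
By first-order optimality of $x^+$ and the definition of $\D$,
\[
\eta\inner{g,x^+-u}\leq\inner{\nabla\psi(x^+)-\nabla\psi(x),\,u-x^+}
=\D(u,x)-\D(u,x^+)-\D(x^+,x).
\]
Let $\delta=\|x^+-x\|$. Adding $\eta\inner{g,x-x^+}\leq\eta G\delta$ and using strong
convexity gives
\[
\eta\inner{g,x-u}\leq\D(u,x)-\D(u,x^+)+\eta G\delta-\delta^2/2 .
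\]
The first claim follows from $\eta G\delta-\delta^2/2\leq\eta^2G^2/2$. Taking $u=x$
gives $0\leq\eta G\delta-\delta^2$, and hence the second.
\end{proof}

\begin{lemma}[Exchange]\label{lem:swap}
If $t$ is late and $w_t$ is determined by $f_1,\ldots,f_{t-\tau-1}$, then
$\E[\bar f_t(w_t)]=\E[\bar f_{t-\tau}(w_t)]$.
\end{lemma}

\begin{proof}
Positions $t-\tau$ and $t$ lie in the same block, so exchanging their losses is a
bijection on the equally likely orderings. It leaves $w_t$ and $w^*$ unchanged, and
therefore turns $\bar f_t(w_t)$ into $\bar f_{t-\tau}(w_t)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

To each round $t$ we assign a gradient $g_t$ and the step $x_t\to x_t^+$ that uses
it.
\begin{itemize}
\item If $t$ is late, let $g_t=\nabla f_{t-\tau}(w_t)$. It is applied to $w^s$ at
once, so $x_t=w_t$. The previous steps of $w^s$ involve only
$f_1,\ldots,f_{t-\tau-1}$, so Lemma~\ref{lem:swap} applies.
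\item If $t$ is early, let $g_t=\nabla f_t(w_t)$. It is applied to $w^f$ in round
$t+M$. (We perform this step even if $t+M>T$, which affects no prediction.) In
rounds $t,\ldots,t+M-1$, the predictor $w^f$ takes at most $\tau$ steps, so
$\|w_t-x_t\|\leq\tau\Psi$.
\end{itemize}
In both cases, with $\eta$ denoting the relevant step size,
\[
\E\big[\bar f_t(w_t)\big]\;\leq\;\E\big[\inner{g_t,w_t-w^*}\big]\;\leq\;
\E\left[\frac{\D(w^*,x_t)-\D(w^*,x_t^+)}{\eta}+\frac{\eta G^2}{2}+G\|w_t-x_t\|\right].
\]
The first inequality is convexity, preceded by Lemma~\ref{lem:swap} if $t$ is late.
The second is Lemma~\ref{lem:step}, after writing
$w_t-w^*=(x_t-w^*)+(w_t-x_t)$.

Now sum over $t$. The steps assigned to the early rounds are the consecutive steps
of $w^f$, so their divergence terms telescope to at most
$\D(w^*,w_0)/\eta_f\leq B^2/\eta_f$. In the same way, those of the late rounds give
at most $B^2/\eta_s$. This proves \eqref{eq:main}.

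Lemma~\ref{lem:step} shows that $\Psi=\eta_fG$ is always valid. Finally, the stated
step sizes satisfy $B^2/\eta_f=\eta_fn_fG^2(\frac12+c\tau)$ and
$B^2/\eta_s=\eta_sn_sG^2/2$. Thus \eqref{eq:main} is at most
$2B^2/\eta_f+2B^2/\eta_s$, which is \eqref{eq:tuned}. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
\label{app:blackbox}

Since $M>\tau$, each copy $p\leq\tau$ receives its loss before it has to predict
again. It therefore plays an ordinary game of at most $\lceil T/M\rceil$ rounds, and
these rounds contribute at most $\rho(\lceil T/M\rceil)$ to $R(T)$. The last copy
plays an ordinary game on the losses $f_{t-\tau}$, so
$\sum_{t\text{ late}}\bar f_{t-\tau}(w_t)\leq\rho(T)$ for every ordering. Its
prediction $w_t$ depends only on $f_1,\ldots,f_{t-\tau-1}$. By
Lemma~\ref{lem:swap}, the expectation of this sum is the contribution of the late
rounds to $R(T)$. \qed

\subsection{Two Examples}
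\label{app:examples}

These examples support our two comments on \citet{SS17}, and are not used in the
proofs. In both, $T=M=2$, $\tau=1$, $G=1$, $\psi(w)=w^2/2$ and $w_0=0$. Each
predictor is used once, so $w_1=w_2=0$.

\textbf{The comparator.} The original proof compares $w^s$ with the minimizer
$w_s^*$ of the total loss in the late rounds. It asserts that
$\inner{w_t-w_s^*,\nabla f_t(w_t)-\nabla f_{t-\tau}(w_t)}$ has mean zero for every
late $t$. Take $\W=[-1,1]$, $h_1(w)=w$ and $h_2(w)=-w$. Then $f_2(w)=\alpha w$ and
$f_1(w)=-\alpha w$ for a random sign $\alpha$, and $w_s^*=-\alpha$. At $t=2$, the
inner product equals $\alpha\cdot2\alpha=2$ for both orderings. The assertion does
hold when $w_s^*$ is replaced by the fixed point $w^*$.

\textbf{The leading factor.} Take $\W=[0,1]$ and $h_1(w)=h_2(w)=-w$, with $B^2=1/2$
and $c=1$. The regret is $2$. With the leading factor $c$ in place of $2$, the bound
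\eqref{eq:tuned} would equal $\sqrt3/2+1<2$.

\end{document}
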